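# How strong must an instrument from the auxiliary dataset be? Sharp thresholds under unrestricted confounding

Claude

*Autonomous unpublished manuscript*

*Abstract:* A recently proposed design estimates a causal effect from one dataset on treatment and outcome and another on instrument and treatment. Its analysis relies on a linearity assumption on the confounding. We determine how much data the design needs with and without that assumption. Suppose that a bounded instrument has strength $\gamma\to0$ and the first-stage error is normal. Under unrestricted confounding, the minimax risk falls from its trivial value to zero when $\gamma^2\log n$ crosses an explicit constant, which we find for every instrument distribution. Under linear confounding the required sample size is of order $\gamma^{-6}$ at best, and we give the exact exponent for polynomial confounding of every degree. An instrument observed with the outcome needs only order $\gamma^{-2}$. With logistic or Laplace errors, an unbalanced binary instrument loses identification altogether below an exact critical strength. Finally, many weak instruments do not remove the difficulty. Whatever their combined strength, the required sample size is exponential in the inverse squared strength of the strongest one.

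*Key words and phrases:* Data fusion, Instrumental variable, Minimax risk, Sharp threshold, Weak instrument.

## 1. Introduction

Unmeasured confounding is the main obstacle to causal conclusions from observational data, and an instrumental variable is the best-known remedy. When instrument, treatment and outcome are recorded together, its cost is well understood. An instrument that moves the treatment by $\gamma$ standard deviations requires a sample of order $\gamma^{-2}$ (Staiger and Stock, 1997), however the confounders act. The strengths of independent instruments also add up. Two-sample methods keep these features, because one sample links the instrument to the outcome (Angrist and Krueger, 1992; Sun and Miao, 2022). That link is also present when an instrument is borrowed from a complete study of another population (Li et al., 2024).

Shuai et al. (2023) proposed a design with no such link. The primary dataset contains treatment and outcome, and the auxiliary dataset contains instrument and treatment. A single genetic study of an exposure could then serve every observational study of that exposure. They obtained identification from a proportionality assumption on the confounders. Their application, which uses a filaggrin mutation as an instrument for vitamin D, gave a standard error about four thousand times that of least squares. This raises three questions. Is such a loss intrinsic? What does it cost to drop the assumption? Can more instruments repair it?

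We answer these questions for a linear treatment effect. Our main result, Theorem 2, concerns a normal first-stage error, an arbitrary bounded instrument and unrestricted confounding. It shows that the critical sample size is
$$
n=\exp\{(\psi^*+o(1))/\gamma^2\},
$$
where $\psi^*$ is computed from the complex zeros of the instrument's moment generating function. Below this size, no procedure improves in the worst case on ignoring the data. Above it, an explicit estimator is uniformly consistent. Theorem 3 gives the exact rates under linear and polynomial confounding, and Theorem 1 shows that heavier-tailed errors can destroy identification. Theorem 4 shows that the exponential cost persists for a polygenic score explaining a fixed share of the treatment variance.

Several ingredients have precedents. Geary (1942) and Reiersøl (1950) identified a slope through the non-normality of a latent regressor, and the estimator in Theorem 3 is a cumulant estimator of Geary's type. Ebbes et al. (2005) used a latent discrete instrument with jointly normal errors. Removing a nuisance function with a weight orthogonal to all its possible contributions is the principle of functional differencing (Bonhomme, 2012). Jin et al. (2025) use cumulants of non-normal treatment noise for a related purpose. Balanov et al. (2026) study weak-signal sample complexity in latent variable models of fixed dimension.

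Our lower bounds rest on approximate factorizations of a normal law, as does the known instability of Cramér's decomposition theorem (Maloshevskii, 1968; Linnik and Ostrovskii, 1977). The two regimes of our constant arise from truncation, as in sparse mixture detection (Ingster, 1997; Donoho and Jin, 2004). We know of no earlier lower bound on the sample size for the present design. The main technical step is a bounded approximate deconvolution of the normal density with the best possible error exponent.

Section 2 states the model, and Section 3 treats identification. Section 4 gives the estimator and the sharp thresholds, which Section 5 evaluates numerically. Section 6 treats many instruments, and Section 7 discusses limitations. All proofs are in the Supplementary Material below.

## 2. Notation and Model

Let $A$ be the treatment, $Y$ the outcome and $Z$ the instrument. We consider
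$$
Y=\alpha A+W,\qquad A=M+V,\qquad M=m(Z),\qquad Z\perp\!\!\!\perp(V,W), \tag{2.1}
$$
with $M$ nondegenerate. The linear-effect model of Shuai et al. (2023) has $V=l^{T}U+\varepsilon$ and $W=\beta^{T}U+\eta$, where $U$ is a vector of confounders. Conversely, every square-integrable pair $(V,W)$ has this form after centering, if $\varepsilon$ and $\eta$ may vanish.

The primary dataset consists of $n$ independent copies of $(A,Y)$. The auxiliary dataset is independent of it and consists of $n_1$ copies of $(Z,A)$. We call the law of $Z$, the function $m$ and the law of $V$ the *first stage*. It determines the law of the auxiliary data. Except in Corollary 1 we treat it as known, so our lower bounds hold for every $n_1$.

The *confounding mechanism* is the conditional law of $W$ given $V$, and $h(v)=E(W\mid V=v)$ is the *confounding function*. We write $\mu$ for the law of $M$. For a random variable $X$, let $L_X(z)=Ee^{zX}$ with $z$ complex, let $\kappa_j(X)$ be its $j$th cumulant, and let $\|X\|_k=(E|X|^k)^{1/k}$.

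For a given first stage, let $\mathcal P$ contain all models (2.1) with
$$
|\alpha|\le1,\qquad \|W\|_k\le4^k\quad(k=1,2,\dots).
$$
Any larger finite moment bounds give the same results. Let $\mathcal P_d\subset\mathcal P$ contain the models in which $h$ is a polynomial of degree at most $d$. The minimax risk over a class $\mathcal C$ is
$$
\mathcal R_n(\mathcal C)=\inf_{\hat\alpha}\sup_{\mathcal C}E|\hat\alpha-\alpha|.
$$
The estimator $\hat\alpha=0$ shows that $\mathcal R_n(\mathcal P)\le1$.

## 3. Identification

### 3.1 Review of the control function projection

Assumption 2 of Shuai et al. (2023) implies that $E(W\mid A)$ is proportional to $C(A)=E(V\mid A)$. This proportionality also holds whenever $h(v)$ is proportional to $v$. The auxiliary data determine $C$, so regressing $Y$ on $A$ and $C(A)$ recovers $\alpha$ if $C$ is nonlinear. For general $h$,
$$
E(Y\mid A)=\alpha A+E\{h(V)\mid A\},
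$$
and the question is how closely the second term can imitate the first.

### 3.2 Identification under unrestricted confounding

If the treatment says too little about the instrument, a confounder can imitate the instrument exactly.

**Theorem 1.** *Let $V$ have density $f$.*

*(i) Suppose that $P(M=m_0\mid A)\ge1/2$ almost surely for some $m_0$. For any $\alpha\neq\alpha'$, there are two models with this first stage, effects $\alpha$ and $\alpha'$, and the same law of $(A,Y)$.*

*(ii) Let $M=\gamma Z$, where $\gamma>0$ and $Z$ is Bernoulli$(p)$, and put $\ell=|\log\{(1-p)/p\}|$. Suppose that $\log f$ is $\lambda$-Lipschitz and that $L_V$ is finite and nonzero on $|\mathrm{Re}\,z|<\lambda$. Then $\alpha$ is identified for every confounding mechanism if and only if $\gamma\lambda>\ell$.*

The condition in (i) involves only the law of the auxiliary data. Part (ii) covers logistic and Laplace errors with scale $1/\lambda$. For normal errors there is no critical strength, as the following elementary identity shows.

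**Lemma 1.** *Let $V\sim N(0,1)$, let $M$ be bounded, and let $EW^2<\infty$. Then $L_M$ has a zero. Let $\Gamma$ be a positively oriented circle that passes through no zero and encloses $k\ge1$ zeros, counted with multiplicity. Define*
$$
\omega(a)=\frac1{2\pi ik}\oint_\Gamma\frac{e^{za}}{L_A(z)}\,dz. \tag{3.1}
$$
*Then $\alpha=E\{Y\omega(A)\}$.*

Thus, for a fixed instrument and normal error, the effect is estimable at the root-$n$ rate. The next section finds the sample size at which estimation becomes possible.

## 4. Estimation and Inference

**Assumption 1.** $V\sim N(0,1)$ and $M=\gamma M_0$, where $M_0$ has a fixed nondegenerate law with $EM_0=0$ and $|M_0|\le1$.

Write $L=L_{M_0}$. For $\zeta=x+iy$, define
$$
\psi(\zeta)=\begin{cases}x^2+y^2,&|x|\le|y|,\\ (|x|+|y|)^2/2,&|x|>|y|,\end{cases}
\qquad\quad \psi^*=\min_{\zeta:\,L(\zeta)=0}\psi(\zeta).
$$
The minimum is attained and positive, because $\psi(\zeta)\ge|\zeta|^2/2$ and $L(0)=1$. Our estimator uses two small tuning constants $\delta,\theta>0$.

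**Step 1.** Choose a zero $\zeta_0=x_0+iy_0$ attaining $\psi^*$. By conjugating it and, if necessary, changing the signs of $A$ and $Y$, we may take $x_0\ge0$ and $y_0>0$.

**Step 2.** Form the weight (3.1) from the circle with center $\zeta_0/\gamma$ and radius $\delta/\gamma$. Put $t_0=\infty$ if $x_0\le y_0$, and $t_0=x_0+y_0+\theta$ otherwise.

**Step 3.** Let $\hat\alpha$ be the point of $[-1,1]$ nearest to
$$
\frac1n\sum_{j=1}^nY_j\,\mathrm{Re}\,\omega(A_j)\,1(A_j\le t_0/\gamma).
$$

**Theorem 2.** *Suppose that Assumption 1 holds with $\gamma=\gamma_n\to0$.*

*(i) If $\limsup\gamma^2\log n<\psi^*$, then $\mathcal R_n(\mathcal P)\to1$.*

*(ii) If $\liminf\gamma^2\log n>\psi^*$, then $\mathcal R_n(\mathcal P)\to0$. For suitable fixed $\delta$ and $\theta$, the estimator $\hat\alpha$ is uniformly consistent on $\mathcal P$.*

Part (i) covers procedures that use the whole joint law of $(A,Y)$ and the full independence in (2.1). None of them lowers the threshold reached by one truncated weighted average.

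**Example 1.** Let $M_0=Z-p$ with $Z$ Bernoulli$(p)$. The zeros are $\log\{(1-p)/p\}+(2j+1)\pi i$ for integers $j$, so
$$
\psi^*=\pi^2+\ell^2\quad\text{if }\ell\le\pi,\qquad \psi^*=(\pi+\ell)^2/2\quad\text{if }\ell>\pi.
$$
The second regime applies when the rarer value has probability below about $0.041$. An additively coded genotype in Hardy–Weinberg equilibrium has the same zeros, doubled. It therefore has the same threshold, with $\gamma$ the effect per allele.

**Example 2.** Suppose that $M_0$ has range of length $D$. If $|y|D<\pi$, the values of $e^{iyM_0}$ lie in an open half-plane bounded by a line through the origin, so $L(x+iy)\ne0$. Hence $\psi^*\ge\pi^2/D^2$. A balanced binary instrument attains this bound, and so has the lowest threshold among instruments of a given range.

Estimating the first-stage transform does not move the threshold.

**Corollary 1.** *Let $Z$ have a fixed law on finitely many values, and let $\liminf n_1/n>0$. Let $\hat p_j$, $\hat m_j$ and $\hat\sigma^2$ be the group frequencies, group means and residual variance in the auxiliary data. Theorem 2(ii) remains true when $L_A(z)$ in (3.1) is replaced by $e^{\hat\sigma^2z^2/2}\sum_j\hat p_je^{z\hat m_j}$, with $\Gamma$, $k$ and the cutoff unchanged.*

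We next quantify the gain from restricting $h$.

**Theorem 3.** *Suppose that Assumption 1 holds, and fix $d\ge1$. Let $r$ be the least integer $j\ge d+2$ with $\kappa_j(M_0)\ne0$. Then $r<\infty$, and there are $c,C,\gamma_0>0$ such that, for all $n$ and all $\gamma\le\gamma_0$,*
$$
c\min\{1,n^{-1/2}\gamma^{-r}\}\le\mathcal R_n(\mathcal P_d)\le C\min\{1,n^{-1/2}\gamma^{-r}\}.
$$

Under linear confounding, a skewed instrument therefore needs $n\gg\gamma^{-6}$. A balanced binary or uniform instrument needs $n\gg\gamma^{-8}$. This is consistent with Table 1 of Shuai et al. (2023), where the largest errors occur for the two symmetric instruments with normal errors.

Between the sample sizes in Theorems 2 and 3, the conclusion rests on an assumption that the data cannot confirm.

**Corollary 2.** *Under the conditions of Theorem 2(i), there are models $Q_n\in\mathcal P$ with $\alpha=-1$ and $\sup_v|h(v)|=O(\gamma)$ that have the following properties. Every estimator that is uniformly consistent on $\mathcal P_1$ converges to $+1$ in probability under $Q_n$. Every test of $\mathcal P_1$ rejects under $Q_n$ with probability at most its size plus $o(1)$.*

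The lower bounds in Theorems 2 and 3 remain valid if $V$ must contain an independent error $\varepsilon$ with positive but unspecified variance $\sigma^2$. Replace $V$ by $(1-\sigma^2)^{1/2}V+\varepsilon$, with $\varepsilon$ normal. This preserves $\mathcal P$ and $\mathcal P_d$. It changes the densities used in the proofs by an arbitrarily small amount in total variation as $\sigma\to0$.

## 5. Numerical Illustration

Table 1 evaluates the thresholds for a binary instrument. Its entries come from the formulas and are not simulations. The third column keeps only the leading term in Theorem 2.

**Table 1.** Thresholds under unrestricted confounding when $\mathrm{var}(V)=1$.

| $p$ | $\psi^*$ | Critical $\log_{10}n$, normal error, $\gamma=1/4$ | Critical $\gamma$ for identification, logistic error |
|---|---|---|---|
| 0.50 | 9.87 | 69 | 0 |
| 0.25 | 11.08 | 77 | 0.61 |
| 0.08 | 15.83 | 110 | 1.35 |
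| 0.01 | 29.93 | 208 | 2.53 |

A shift of a quarter of a standard deviation is large for a common genetic variant. Even at that strength, the critical sample sizes are far beyond any feasible study.

## 6. Extension

In Mendelian randomization, weak variants are usually combined into a strong score. We now allow this.

**Assumption 2.** $M=M_1+\dots+M_J$, where the $M_j$ are independent, have mean zero and satisfy $|M_j|\le\gamma$. Their number and laws may depend on $n$. Moreover, $\gamma\to0$ and $\tau_n^2=\mathrm{var}(M)\to\tau^2\in[0,\infty)$.

Fix a true effect $\alpha_0$ and a law of $(V,W)$ such that
$$
(V,\ \alpha_0V+W)^{T}=G+G'.
$$
Here $G\sim N(0,\Sigma_0)$ is nonsingular, and $G'$ is independent of $G$ and otherwise arbitrary. This includes every linear-effect model of Shuai et al. (2023) with nondegenerate normal $\varepsilon$ and $\eta$, whatever the law of $U$. Define
$$
b_\alpha=(1,\alpha)^{T},\qquad \Sigma=\Sigma_0+\tau^2b_{\alpha_0}b_{\alpha_0}^{T},\qquad
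\mathcal I=\{\alpha:\ \Sigma-\tau^2b_\alpha b_\alpha^{T}\succ0\}.
$$
The condition defining $\mathcal I$ is equivalent to $\tau^2b_\alpha^{T}\Sigma^{-1}b_\alpha<1$. Thus $\mathcal I$ is an open interval containing $\alpha_0$, and it is the whole line if $\tau=0$.

**Theorem 4.** *Suppose that Assumption 2 holds.*

*(i) For each $\alpha\in\mathcal I$ there is $c>0$ with the following property. For all large $n$, some model with the true first stage and effect $\alpha$ has a law of $(A,Y)$ within total variation distance $e^{-c/\gamma^2}$ of the true law. In that model, $(V,\alpha V+W)^{T}=\tilde G+G'$, and each moment of $\tilde G$ is bounded in $n$.*

*(ii) Let $\hat\Sigma$ be the sample covariance matrix of $(A,Y)$. The set*
$$
\{\alpha:\hat\Sigma-\tau_n^2b_\alpha b_\alpha^{T}+n^{-1/3}I\succeq0\}
$$
*has coverage tending to one, uniformly over models with bounded fourth moments. If $G'=0$, it excludes each point outside the closure of $\mathcal I$ with probability tending to one.*

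*(iii) If $V\sim N(0,1)$ and $M_1=\gamma M_0$ with $M_0$ as in Assumption 1, then $\mathcal R_n(\mathcal P)\le n^{-1/2}e^{C/\gamma^2}$ for some constant $C$ and all large $n$.*

Suppose that $\gamma^2\log n\to0$. By (i), every uniformly valid confidence set contains each point of $\mathcal I$ with at least its nominal probability, asymptotically. For normal errors, (ii) shows that these are exactly the effects that cannot be rejected, apart from the endpoints. The interval then has endpoints
$$
\alpha_{\rm LS}\pm\frac{\sigma_{Y\cdot A}}{\sigma_A}\Big(\frac{1-R^2}{R^2}\Big)^{1/2}.
$$
Here $\alpha_{\rm LS}$ and $\sigma_{Y\cdot A}$ are the limiting least squares slope and residual standard deviation, $\sigma_A^2=\Sigma_{11}$, and $R^2=\tau^2/\sigma_A^2$.

This is the omitted variable bound (Cinelli and Hazlett, 2020) for confounders that explain at most a share $1-R^2$ of the treatment variance. So at subexponential sample sizes the auxiliary dataset contributes only its $R^2$, although Lemma 1 identifies the effect. If $J$ identically distributed variants of a fixed shape share a fixed $R^2$, then $\gamma^{-2}$ is of order $J$, and the required sample size is exponential in $J$.

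## 7. Discussion

An instrument observed with the outcome removes confounding of any form at polynomial cost. With normal first-stage errors, an instrument from the auxiliary dataset has a cost whose exponent grows with the degree of the confounding function. The cost becomes exponential when that function is unrestricted. Our lower bounds also apply to any larger model containing the classes studied here, such as one with covariates or additional nonlinear treatment terms.

The results have limits. The sharp constant is proved for a normal first-stage error and an instrument of fixed shape. For many instruments we determine only the order of the critical $\log n$. Theorems 2 and 3 are worst-case statements, although Theorem 4(i) applies at every model whose errors have a nonsingular normal component. Other restrictions, such as independence of $W-h(V)$ and $V$, may give other rates. Binary treatments are not covered.

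## Supplementary Material

Throughout, $\phi$ is the standard normal density. The positive constants $c$ and $C$ may change between lines. They do not depend on $\gamma$, $n$ or the parameter $\Delta$ used below.

### S1. Proofs of Theorem 1 and Lemma 1

*Theorem 1(i).* Translate $M$ so that $m_0=0$, and write $\mu=p_0\delta_0+\nu$ with $\nu(\{0\})=0$. Let $T$ denote convolution with $\nu/p_0$. The hypothesis says that $Tf\le f$ almost everywhere, and it implies $p_0\ge1/2$.

If $p_0=1/2$, integration gives $Tf=f$. The characteristic function of $\nu/p_0$ would then equal one near the origin, contradicting $\nu(\{0\})=0$. Hence $p_0>1/2$, and
$$
u=p_0^{-1}\sum_{k\ge0}(-T)^kf
$$
converges in $L^1$ and satisfies $\mu*u=f$. Since $f\ge Tf\ge T^2f\ge\cdots$, we have $u\ge0$. Thus $u$ is a probability density.

Take $Z$, $M'$, $V'$ and $\eta$ independent, with $M'\sim\mu$, $V'\sim u$ and $\eta$ standard normal. Put
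$$
V=M'+V',\qquad A=M+V,\qquad Y=\alpha M+\alpha'M'+\eta.
$$
Then $Y-\alpha A$ is a function of $(M',V',\eta)$, so (2.1) holds with effect $\alpha$. Interchanging $\alpha$ and $\alpha'$ gives a model with effect $\alpha'$. The two laws of $(A,Y)$ agree because $M$ and $M'$ are exchangeable.

*Theorem 1(ii).* If $\gamma\lambda\le\ell$, the ratio $f(a-\gamma)/f(a)$ lies in $[e^{-\ell},e^{\ell}]$. Part (i) then applies to the more probable value of $M$.

If $\gamma\lambda>\ell$, the zero $z_0=[\log\{(1-p)/p\}+\pi i]/\gamma$ of $L_M$ satisfies $|\mathrm{Re}\,z_0|<\lambda$. For real $b$ and $t$,
$$
Ee^{z_0A+it(Y-bA)}=L_M\{z_0+it(\alpha-b)\}\;Ee^{z_0V+it\{W+(\alpha-b)V\}}.
$$
If $b=\alpha$, this vanishes for all $t$. If $b\ne\alpha$, it is nonzero for small $t\neq0$, because $z_0$ is an isolated zero and the second factor tends to $L_V(z_0)\ne0$. The left side is determined by the law of $(A,Y)$, so $\alpha$ is identified. ∎

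*Lemma 1.* The function $L_M$ is entire and of exponential type. If it had no zeros, Hadamard's factorization theorem would give $L_M(z)=e^{az}$, and $M$ would be degenerate.

The function $E(e^{zA}\mid V,W)/L_A(z)=e^{zV-z^2/2}$ is entire, so $E\{\omega(A)\mid V,W\}=0$. Also $E(Ae^{zA})=L_A'(z)$, so the argument principle gives $E\{A\omega(A)\}=1$. All moments of $\omega(A)$ are finite. Therefore $E\{Y\omega(A)\}=\alpha$. ∎

### S2. Proofs of Theorem 2(ii) and Corollary 1

Take $\delta$ so small that $\zeta_0$ is the only zero of $L$ within distance $\delta$ of it. If $x_0>y_0$, take $\theta<x_0-y_0$. On $\Gamma$, the modulus of $L_M(z)=L(\gamma z)$ is bounded below independently of $\gamma$. Hence
$$
|\omega(a)|\le\frac1{2\pi}\oint_\Gamma\Big|\frac{e^{za}}{L_A(z)}\Big||dz|\le\bar\omega(a):=\frac{C_\delta}{\gamma}\exp\Big\{\frac{y_0^2-x_0^2+C\delta}{2\gamma^2}+\frac{x_0a+\delta|a|}{\gamma}\Big\},
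$$
where $C$ does not depend on $\delta$.

Each moment of $Y$ is bounded uniformly on $\mathcal P$, and $|A-V|\le\gamma$. Let $F$ be a closed half-line or the whole line, and let $j\in\{1,2\}$. Apply Hölder's inequality with exponent $b>1$ on the factor involving $A$, and evaluate the resulting normal integral. This gives
$$
\limsup_{\gamma\to0}\gamma^2\log\sup_{\mathcal P}E\{|Y|^j\bar\omega(A)^j1(\gamma A\in F)\}
\le\frac j2(y_0^2-x_0^2+C\delta)+\sup_{t\in F}\Big(jx_0t+j\delta|t|-\frac{t^2}{2b}\Big).
$$
As $\delta\downarrow0$ and $b\downarrow1$, the right side tends to
$$
\frac j2(y_0^2-x_0^2)+\sup_{t\in F}\Big(jx_0t-\frac{t^2}2\Big). \tag{S1}
$$

By Lemma 1, the average in Step 3 is unbiased if $t_0=\infty$. Otherwise its bias is controlled by the case $j=1$, $F=[t_0,\infty)$. Then (S1) equals $\{y_0^2-(y_0+\theta)^2\}/2<0$.

The variance of one summand is controlled by the case $j=2$, $F=\{t:t\le t_0\}$. If $x_0\le y_0$, then (S1) equals $x_0^2+y_0^2$. Otherwise $t_0<2x_0$, the supremum is attained at $t_0$, and (S1) equals $(x_0+y_0)^2/2+O(\theta)$. In both cases it is $\psi^*+O(\theta)$.

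Choose $\theta$ small, and then choose $\delta$ and $b-1$ small. The bias and variance of the average then tend to zero uniformly on $\mathcal P$. Projection onto $[-1,1]$ does not increase the error. This proves Theorem 2(ii).

For Corollary 1, denote the estimated transform by $\hat L_A$, and set the estimator to zero if $\hat L_A$ vanishes on $\Gamma$. The auxiliary estimates have errors $O_p(n^{-1/2})$. On $\Gamma$ we have $|z|=O(1/\gamma)$ and $|L_M|\ge c$, so
$$
\sup_\Gamma|\hat L_A/L_A-1|=O_p(\gamma^{-2}n^{-1/2})=o_p(1).
$$
The average therefore changes by at most $O_p(\gamma^{-2}n^{-1/2})\,n^{-1}\sum_j|Y_j|\bar\omega(A_j)$. For $j=1$ and $F=\mathbb R$, expression (S1) equals $y_0^2/2\le\psi^*/2$. For small $\delta$ the change is thus $o_p(1)$, uniformly on $\mathcal P$. The estimator is bounded, so its risk tends to zero. ∎

### S3. Proofs of Theorem 2(i) and Corollary 2

**Lemma 2.** *Suppose that Assumption 1 holds, and let $0<\psi_0<\psi^*$. There is a constant $K$ such that, for all small $\gamma$, some real function $u$ satisfies*
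$$
|u(v-m)|\le K\phi(v)\quad(v\in\mathbb R,\ |m|\le\gamma),\qquad
\int\frac{(\phi-\mu*u)^2}{\phi}\le e^{-\psi_0/\gamma^2}.
$$

We invert $e^{z^2/2}/L_M(z)$ along a contour that moves with $v$. An error arises whenever the contour crosses a pole. To reduce it, we postpone each crossing to a less probable value of $v$, subject to keeping $u/\phi$ bounded.

*Proof. Construction.* Fix $S>1$ with $S^2/2>\psi^*$. Choose $\xi\in[-1,1]$ and $H>0$ with $H^2>(S+1)^2+\psi^*$, such that $L$ has no zero on the lines $\mathrm{Re}\,\zeta=\xi$ and $|\mathrm{Im}\,\zeta|=H$. Let $\zeta_j=x_j+iy_j$, $1\le j\le N$, be the distinct zeros in the rectangle
$$
B=\{|\mathrm{Re}\,\zeta|\le S+2,\ |\mathrm{Im}\,\zeta|\le H\}.
$$
Each $y_j$ is nonzero, since $L$ is positive on the real axis. For $\theta\in(0,1)$, put
$$
d_j=\min\{|x_j|,(1-\theta)|y_j|\},\qquad s_j=x_j+\mathrm{sgn}(x_j)\,d_j.
$$
As $\theta\downarrow0$, the quantity $s_j^2/2-d_j^2+y_j^2$ tends to $\psi(\zeta_j)\ge\psi^*$. Fix $\theta$ so that
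$$
s_j^2/2-d_j^2+y_j^2>\psi_0\qquad(1\le j\le N). \tag{S2}
$$

For real $s$, define
$$
\Phi(\zeta,s)=\frac{\exp\{(\zeta-s)^2/(2\gamma^2)\}}{i\gamma\sqrt{2\pi}\,L(\zeta)},\qquad
I_0(s)=\int_{\xi-iH}^{\xi+iH}\Phi\,d\zeta,\qquad I_j(s)=\oint_{\zeta_j}\Phi\,d\zeta.
$$
The last integral is over a small positively oriented circle around $\zeta_j$. Taking its radius to be $\gamma^2$ gives
$$
|I_j(s)|\le C\gamma^{-C}\exp\Big\{\frac{(s-x_j)^2-y_j^2}{2\gamma^2}\Big\}\qquad(|s|\le S). \tag{S3}
$$
Set
$$
\Psi(s)=I_0(s)+\sum_{j=1}^N\{1(s_j<s)-1(x_j<\xi)\}I_j(s),\qquad
u(v)=\phi(v)\,\mathrm{Re}\,\Psi(\gamma v)\,1(|\gamma v|\le S).
$$

*Boundedness.* Choose $0<\delta<\min\{1/2,\ \theta\min_j|y_j|/4\}$ so that the closed discs of radius $\delta$ about the $\zeta_j$ are disjoint, contain no other zeros, and lie in $|\mathrm{Im}\,\zeta|<H$. On $B$ with the open discs removed, $|L|\ge c$.

For $|s|\le S$, let $\mathcal C_s$ be the segment from $s-iH$ to $s+iH$, with each chord through a disc replaced by a boundary arc. On the straight parts,
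$$
|\Phi|\le C\gamma^{-1}\exp\{-(\mathrm{Im}\,\zeta)^2/(2\gamma^2)\}.
$$
On the arcs, $\mathrm{Re}\{(\zeta-s)^2\}\le(2\delta)^2-(3\delta)^2<0$. Hence $|\int_{\mathcal C_s}\Phi\,d\zeta|\le C$.

The integrals along the horizontal segments from $\xi\pm iH$ to $s\pm iH$ tend to zero uniformly, because $H>S+1$. The residue theorem gives
$$
\Psi(s)=\int_{\mathcal C_s}\Phi\,d\zeta+o(1)+\sum_{j=1}^N\{1(s_j<s)-1(\zeta_j\text{ lies left of }\mathcal C_s)\}I_j(s).
$$
The $j$th coefficient vanishes unless $|s-x_j|\le d_j+\delta\le(1-\theta/2)|y_j|$. In that case (S3) tends to zero uniformly. Thus $|\Psi|\le C$ on $[-S,S]$.

If $|v-m|\le S/\gamma$ and $|m|\le\gamma\le1$, then $\phi(v-m)\le e^{S+1}\phi(v)$. This proves the first assertion.

*Error.* Put $\rho=\phi-\mu*u$ and $z=\zeta/\gamma$. We have
$$
\phi(v)\Phi(\zeta,\gamma v)=\frac{e^{z^2/2-zv}}{2\pi i\gamma L_M(z)}.
$$
Convolution with $\mu$ in the variable $v$ multiplies this expression by $L_M(z)$, which removes its poles. Therefore
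$$
\mu*\{\phi\,I_j(\gamma\,\cdot)\}=0\qquad(1\le j\le N).
$$
The integral of $L\Phi$ over a full vertical line equals one. By the choice of $H$, it follows that
$$
\mu*\{\phi\,I_0(\gamma\,\cdot)\}(v)=\phi(v)\big[1+O\{e^{-\psi^*/(2\gamma^2)}\}\big]\qquad(|\gamma v|\le S).
$$

Let $s=\gamma v$. The convolution at $v$ uses $\Psi$ only on $[s-\gamma^2,s+\gamma^2]$. The $j$th coefficient in $\Psi$ is constant there unless $|s-s_j|\le\gamma^2$. For $|s|\le S-\gamma^2$, inequality (S3) therefore gives
$$
\frac{|\rho(v)|}{\phi(v)}\le Ce^{-\psi^*/(2\gamma^2)}+C\gamma^{-C}\sum_{j=1}^N1(|s-s_j|\le\gamma^2)\,e^{(d_j^2-y_j^2)/(2\gamma^2)}.
$$
For all other $s$, we have $|\rho|\le(1+K)\phi$. Consequently,
$$
\int\frac{\rho^2}{\phi}\le Ce^{-\psi^*/\gamma^2}+C\gamma^{-C}\sum_{j=1}^Ne^{-(s_j^2/2-d_j^2+y_j^2)/\gamma^2}+Ce^{-S^2/(2\gamma^2)}.
$$
By (S2), this is at most $e^{-\psi_0/\gamma^2}$ for small $\gamma$. ∎

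*Two models.* Let $g$ be the standard logistic density, and let $\eta\sim g$ be independent of $(Z,V)$. For $0<\Delta\le2$, put $D_m(y)=g(y-\Delta m)-g(y)$. Since $|g'|\le g$, for $|m|\le\gamma\le1/2$ we have
$$
|D_m|\le2\Delta\gamma\,g,\qquad \int D_m(y)\,dy=0,\qquad\int yD_m(y)\,dy=\Delta m. \tag{S4}
$$

Let $P_\Delta$ be the model with effect $\Delta$ and $W=\eta-\Delta V$. Its confounding function is linear. Since $E|\eta|^k\le2\,k!$, it satisfies $\|W\|_k\le4k\le4^k$. In this model $Y=\Delta M+\eta$, so $(A,Y)$ has density
$$
p(a,y)=\int\phi(a-m)g(y-\Delta m)\,\mu(dm).
$$

Choose $\psi_0$ strictly between $\limsup\gamma^2\log n$ and $\psi^*$, and take $u$ from Lemma 2. Let $Q$ be the model with effect zero in which $(V,W)$ has density
$$
q(v,y)=\phi(v)g(y)+\int u(v-m)D_m(y)\,\mu(dm).
$$
By (S4), $|q-\phi g|\le4K\gamma\,\phi g\le\phi g/2$ for small $\gamma$, and $\int q\,dy=\phi$. Thus $q$ is a density with the required first stage. It also satisfies $\|W\|_k\le3k$ and $|h|\le2K\gamma$.

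Under $Q$, the density of $(A,Y)$ is
$$
\int q(a-m,y)\,\mu(dm)=p(a,y)-\int\rho(a-m)D_m(y)\,\mu(dm).
$$
By the Cauchy–Schwarz inequality, its $\chi^2$ divergence from $p$ is at most
$$
\iiint\frac{\rho(a-m)^2D_m(y)^2}{\phi(a-m)g(y-\Delta m)}\,\mu(dm)\,da\,dy\le C\int\frac{\rho^2}\phi=o(1/n).
$$
The total variation distance between the laws of the two primary samples therefore tends to zero. The auxiliary samples have identical laws.

Take $\Delta=2$ and replace $Y$ by $Y-A$ in both models. This leaves $(V,W)$ and the total variation distance unchanged. The first model now lies in $\mathcal P_1$ and has effect $1$. The second lies in $\mathcal P$ and has effect $-1$. Since $|\hat\alpha-1|+|\hat\alpha+1|\ge2$, the two risks of any estimator sum to at least $2-o(1)$. This proves Theorem 2(i).

Every event has asymptotically the same probability under the two models. Taking the second as $Q_n$ proves Corollary 2. ∎

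### S4. Proof of Theorem 3

If only finitely many cumulants were nonzero, $L$ would be the exponential of a polynomial and would have no zeros. Hence $r<\infty$.

Define the Hermite polynomials by $e^{zv-z^2/2}=\sum_jH_j(v)z^j/j!$. They are orthogonal under $\phi$, and
$$
\int H_j^2\phi=j!,\qquad\int e^{zv}H_j(v)\phi(v)\,dv=z^je^{z^2/2}.
$$

*Upper bound.* Let
$$
\omega_r(a)=\frac1{\kappa_r(M)}\,\frac{\partial^{r-1}}{\partial z^{r-1}}\frac{e^{za}}{L_A(z)}\bigg|_{z=0}.
$$
Then $E\{\omega_r(A)\mid V,W\}=H_{r-1}(V)/\kappa_r(M)$. This is orthogonal to $h(V)$ because $r-1>d$. Also $E\{A\omega_r(A)\}=\kappa_r(A)/\kappa_r(M)=1$, because $r\ge3$. Hence $E\{Y\omega_r(A)\}=\alpha$.

The polynomial $\gamma^r\omega_r$ has bounded coefficients. The sample mean of $Y\omega_r(A)$ therefore has risk at most $Cn^{-1/2}\gamma^{-r}$.

*Lower bound.* Take $\Delta\le1$, and keep $P_\Delta$, $p$ and $D_m$ from Section S3. Near $z=0$, write
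$$
F_y(z)=\int e^{zm}D_m(y)\,\mu(dm),\qquad \frac{F_y(z)}{L_M(z)}=\sum_{j\ge0}c_j(y)z^j.
$$
For $j\le r-2$, (S4) gives
$$
|c_j|\le C\Delta\gamma^{j+1}g,\qquad\int c_j\,dy=0,\qquad\int yc_j\,dy=\Delta\kappa_{j+1}(M)/j!.
$$
Define
$$
q_0(v,y)=\phi(v)\Big\{g(y)+\sum_{j\le r-2}c_j(y)H_j(v)\Big\},\qquad
h(v)=\Delta\sum_{j\le r-2}\frac{\kappa_{j+1}(M)}{j!}H_j(v).
$$
By the definition of $r$, the polynomial $h$ has degree at most $d$.

For $|v|\le1/\gamma$ and small $\gamma$, we have $|q_0-\phi g|\le C\gamma\phi g\le\phi g/2$. Let $q=q_0$ on this range, and let $q(v,y)=\phi(v)g\{y-h(v)\}$ outside it. Then $q$ is a density with first marginal $\phi$ and confounding function $h$. For small $\gamma$ it satisfies $\|W\|_k\le3k+C\gamma k^d\le4^k$ for all $k$. With effect zero, it defines a model in $\mathcal P_d$.

The observed density in this model is $\tilde p=\mu*q$, where convolution acts on the first argument. Let $\chi(v)=1(|v|>1/\gamma)$. Then $\tilde p-p=E_1-E_2+E_3$, with
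$$
E_1=\mu*q_0-p,\qquad E_2=\mu*\{\chi(q_0-\phi g)\},\qquad E_3=\mu*\{\chi(q-\phi g)\}.
$$
We have $p\ge c(\mu*\phi)g$. Jensen's inequality and $EM=0$ give $\mu*\phi\ge c\phi$.

The Laplace transform of $E_1$ in $a$ is
$$
e^{z^2/2}\Big\{L_M(z)\sum_{j\le r-2}c_j(y)z^j-F_y(z)\Big\}=e^{z^2/2}\sum_{j\ge r-1}\tilde c_j(y)z^j,
$$
where $|\tilde c_j|\le C\Delta\gamma^{j+1}g/(j-r+2)!$. Hence $E_1=\phi\sum_j\tilde c_jH_j$, and
$$
\iint\frac{E_1^2}{p}\le C\sum_{j\ge r-1}j!\int\frac{\tilde c_j^2}g\le C\Delta^2\gamma^{2r}.
$$

For the other two terms, note that $p+\tilde p\ge c\,\mu*(\phi g+q)$. Also, for every real $t$,
$$
\int\frac{\{g(y-t)-g(y)\}^2}{g(y-t)+g(y)}\,dy\le4t^2.
$$
The Cauchy–Schwarz inequality now gives
$$
\iint\frac{E_2^2+E_3^2}{p+\tilde p}\le C\Delta^2\int_{|v|>1/\gamma}|v|^{2r}\phi(v)\,dv\le C\Delta^2\gamma^{2r}.
$$

The squared Hellinger distance between $p$ and $\tilde p$ is thus at most $\iint(p-\tilde p)^2/(p+\tilde p)\le C\Delta^2\gamma^{2r}$. Take $\Delta=c\min\{1,n^{-1/2}\gamma^{-r}\}$ with $c$ small. The two sample laws are then within total variation distance $1/2$. Any estimator has risk at least $\Delta/4$ under one of them. ∎

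### S5. Proof of Theorem 4

*Part (i).* Under the true model, $(A,Y)^{T}=Mb_{\alpha_0}+G+G'$. We construct $\tilde G$, independent of $(Z,G')$, with two properties. Its first coordinate has the same law as that of $G$. Also, $Mb_\alpha+\tilde G$ is within $Ce^{-c/\gamma^2}$ of $Mb_{\alpha_0}+G$ in total variation. Adding $G'$ cannot increase this distance, so $(V,\alpha V+W)^{T}=\tilde G+G'$ then defines the required model.

Apply a fixed lower triangular change of coordinates that makes $\Sigma-\tau^2b_\alpha b_\alpha^{T}$ the identity, and keep the same notation. The first coordinate of $G$ is now standard normal. The first coordinates of $b_\alpha$ and $b_{\alpha_0}$ still agree.

Let $\sigma_j^2=\mathrm{var}(M_j)\le\gamma^2$. For complex $t$ with $|t|\le\theta/\gamma$ and $\theta\le1/4$,
$$
L_{M_j}(t)=1+O(\theta),\qquad L_{M_j}'(t)=O(|t|\sigma_j^2),\qquad L_{M_j}''(t)=\sigma_j^2\{1+O(\theta)\}.
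$$
Hence $K_M=\sum_j\log L_{M_j}$ is analytic there, and $K_M''=\tau_n^2\{1+O(\theta)\}$. For $z\in\mathbb C^2$, put
$$
K(z)=\tfrac12z^{T}\Sigma_0z+K_M(b_{\alpha_0}^{T}z)-K_M(b_\alpha^{T}z).
$$
Let $T=c_0/\gamma$ with $c_0$ small. For large $n$, the function $K$ is analytic on $\|z\|\le2T$, is real at real points, and satisfies
$$
K(0)=0,\qquad\nabla K(0)=0,\qquad\|\nabla^2K-I\|\le1/10,\qquad K(z_1,0)=z_1^2/2. \tag{S5}
$$
Define the real function
$$
q_0(x)=\frac1{4\pi^2}\int_{\|t\|\le T}e^{K(it)-it^{T}x}\,dt,\qquad x\in\mathbb R^2.
$$

*Shifting the contour.* Let $\xi\in\mathbb R^2$ satisfy $\|\xi\|\le T/4$ and $\xi^{T}x\ge0$. By (S5),
$$
\mathrm{Re}\,K(\xi+it)\le0.55\|\xi\|^2-0.45\|t\|^2\qquad(\|t\|\le T).
$$
Apply Cauchy's theorem on each chord of the disc $\|t\|\le T$ parallel to $\xi$. On the connecting edges $\|t\|=T$, and the integrand has modulus at most $e^{-T^2/3}$. Therefore
$$
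q_0(x)=\frac1{4\pi^2}\int_{\|t\|\le T}e^{K(\xi+it)-(\xi+it)^{T}x}\,dt+O(T^2e^{-T^2/3}). \tag{S6}
$$
Taking $\xi=x$ and $\xi=Tx/(8\|x\|)$, respectively, gives
$$
|q_0(x)|\le Ce^{-\|x\|^2/3}\quad(\|x\|\le T/8),\qquad|q_0(x)|\le Ce^{-T^2/200}\quad(\|x\|>T/8). \tag{S7}
$$

*Positivity.* Let $\|x\|\le T/8$. The map $\xi\mapsto x+\xi-\nabla K(\xi)$ is a contraction of the disc $\|\xi\|\le T/4$ into itself. Its fixed point satisfies $\nabla K(\xi)=x$, $K(\xi)\ge0$ and $0\le\xi^{T}x\le T^2/32$. At this point the exponent in (S6) is
$$
K(\xi)-\xi^{T}x-\|t\|^2/2+\epsilon(t),\qquad|\epsilon(t)|\le\|t\|^2/20.
$$
Since $\int_{\mathbb R^2}e^{-\|t\|^2/2}(e^{\|t\|^2/20}-1)\,dt=2\pi/9$, for large $T$ we obtain
$$
q_0(x)\ge(4\pi)^{-1}e^{-T^2/32}-CT^2e^{-T^2/3}>0.
$$
Thus $q_1(x)=q_0(x)1(\|x\|\le T/8)$ is nonnegative.

*Approximation.* Let $\nu$ be the law of $Mb_\alpha$, and let $p$ be the density of $Mb_{\alpha_0}+G$. By the definition of $K$, the function $\nu*q_0$ is the Fourier inversion integral of $p$ restricted to $\|t\|\le T$. The characteristic function of $p$ has modulus at most $e^{-c\|t\|^2}$. Together with (S7), this gives
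$$
\sup|\nu*q_1-p|\le Ce^{-cT^2}.
$$
Because $\gamma T$ is constant, Bernstein's inequality gives $P(|M|>aT)\le2e^{-c_aT^2}$ for each $a>0$. Also $\int q_1\le C$ by (S7). Both $p$ and $\nu*q_1$ therefore put mass at most $Ce^{-cT^2}$ outside $\|x\|\le T$. It follows that $\int|\nu*q_1-p|\le Ce^{-cT^2}$.

*The first marginal.* Put $f_1(x_1)=\int q_1(x)\,dx_2$ and $\delta=e^{-T^2/400}$. Let $\phi_\delta$ be the $N(0,\delta^2)$ density. By Fubini's theorem,
$$
\int q_0(x)e^{-\delta^2x_2^2/2}\,dx_2=\frac1{2\pi}\int_{\|t\|\le T}e^{K(it)-it_1x_1}\phi_\delta(t_2)\,dt.
$$
By (S7), the left side is $f_1(x_1)+O(\delta)$. By (S5), $|e^{K(it)}-e^{-t_1^2/2}|\le CT|t_2|$ on the disc, so the right side is $\phi(x_1)+O(T^2\delta)$. Since $f_1$ vanishes outside $[-T,T]$, we conclude that $\int|f_1-\phi|\le Ce^{-cT^2}$.

Let $\tilde G$ have density $q(x)=\phi(x_1)q_1(x)/f_1(x_1)$ where $f_1(x_1)>0$, and $q(x)=\phi(x_1)\phi(x_2)$ elsewhere. Its first marginal is exactly $\phi$, and $\int|q-q_1|=\int|\phi-f_1|$. Hence
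$$
\int|\nu*q-p|\le Ce^{-cT^2}.
$$
Outside $\|x\|\le T/8$, we have $q(x)\le\phi(x_1)\phi(x_2)$. Inside, (S7) and the bound on $\int|q-q_1|$ control every moment. Thus each moment of $\tilde G$ is bounded in $n$, which proves (i).

*Part (ii).* In any model with effect $\alpha$, the matrix $\mathrm{var}\{(A,Y)^{T}\}-\tau_n^2b_\alpha b_\alpha^{T}$ is the covariance matrix of $(V,\alpha V+W)$. It is therefore positive semidefinite. Under bounded fourth moments, $\hat\Sigma$ has error $O_p(n^{-1/2})$ uniformly, which gives the coverage statement.

If $G'=0$, the true fourth moments are bounded, since $EM^4\le3\tau_n^4+\gamma^2\tau_n^2$. Hence $\hat\Sigma\to\Sigma$ in probability. Outside the closure of $\mathcal I$, the matrix $\Sigma-\tau^2b_\alpha b_\alpha^{T}$ has a negative eigenvalue, which gives the exclusion statement.

*Part (iii).* We use the following form of the minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). If $F$ is entire and $F(0)=1$, then for every $R>0$ there is $R'\in[R/2,R]$ such that
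$$
\min_{|z|=R'}\log|F(z)|\ge-C\log\max_{|z|\le6R}|F(z)|,
$$
where $C$ is an absolute constant.

Let $\zeta_0$ be a zero of $L$, and put $R=4|\zeta_0|/\gamma$. Expanding each factor of $L_M$ gives
$$
|L_M(z)|\le\exp(\tau_n^2|z|^2e^{\gamma|z|}/2).
$$
Hence $|L_M|\ge e^{-C/\gamma^2}$ on some circle $\Gamma$ centered at the origin with radius in $[R/2,R]$. This circle encloses the zero $\zeta_0/\gamma$.

The corresponding weight (3.1) satisfies $|\omega(a)|\le e^{C/\gamma^2+R|a|}$. Also, $Ee^{4R|A|}\le L_A(4R)+L_A(-4R)\le e^{C/\gamma^2}$, and $EY^4$ is bounded on $\mathcal P$. Thus $E\{Y^2|\omega(A)|^2\}\le e^{C/\gamma^2}$. By Lemma 1, the sample mean of $Y\,\mathrm{Re}\,\omega(A)$ is unbiased, and the risk bound follows. ∎

## References

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment: an application of instrumental variables with moments from two samples. *Journal of the American Statistical Association* 87, 328–336.

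Balanov, A., Bendory, T. and Edidin, D. (2026). Sample complexity of weak-signal latent-variable models. arXiv:2610.24770.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Cinelli, C. and Hazlett, C. (2020). Making sense of sensitivity: extending omitted variable bias. *Journal of the Royal Statistical Society, Series B* 82, 39–67.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics* 32, 962–994.

Ebbes, P., Wedel, M., Böckenholt, U. and Steerneman, T. (2005). Solving and testing for regressor-error (in)dependence when no instrumental variables are available: with new evidence for the effect of education on income. *Quantitative Marketing and Economics* 3, 365–392.

Geary, R. C. (1942). Inherent relations between random variables. *Proceedings of the Royal Irish Academy A* 47, 63–76.

Ingster, Yu. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics* 6, 47–69.

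Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv preprint.

Levin, B. Ya. (1980). *Distribution of Zeros of Entire Functions*, revised edition. American Mathematical Society.

Li, W., Liu, J., Ding, P. and Geng, Z. (2024). Identification and multiply robust estimation of causal effects via instrumental variables from an auxiliary heterogeneous population. arXiv:2407.18166.

Linnik, Yu. V. and Ostrovskii, I. V. (1977). *Decomposition of Random Variables and Vectors*. American Mathematical Society.

Maloshevskii, S. G. (1968). Sharpness of an estimate of N. A. Sapogov on the stability of Cramér's theorem. *Theory of Probability and Its Applications* 13, 494–496.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica* 18, 375–389.

Shuai, K., Luo, S., Li, W. and He, Y. (2023). Identifying causal effects using instrumental variables from the auxiliary dataset. arXiv:2309.02087.

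Staiger, D. and Stock, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica* 65, 557–586.

Sun, B. and Miao, W. (2022). On semiparametric instrumental variable estimation of average treatment effects through data fusion. *Statistica Sinica* 32, 569–590.
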